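# Generic Weak Rigidity with Prescribed Inner Products Is Equivalent to Symbolic Determinant Identity Testing, Already in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak rigidity describes a formation by inner products of adjacent relative displacements. If all inner products supported by a graph are available, generic weak rigidity in the plane amounts to connectivity. This paper studies a prescribed set of inner products. In every fixed dimension $d\ge2$, we show that such a set can reproduce the kernel of an arbitrary integer symbolic matrix at every generic configuration. Deciding generic weak rigidity of a prescribed set is therefore polynomial-time equivalent to symbolic determinant identity testing, even for $2n-3$ inner products on $n$ agents in the plane. Efficiently checkable certificates of flexibility, such as Laman's theorem provides for distances, would imply new circuit lower bounds. Unconditionally, the planar weak rigidity matroids contain every matroid representable over the rationals as a minor, and generic weak rigidity of a prescribed set is not definable in counting monadic second-order logic. For graphs with all inner products available, we prove that in every fixed dimension $d\ge5$, generic weak rigidity is polynomial-time Turing equivalent to generic distance rigidity in the same dimension.

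## 1. Introduction

Before a formation controller can be designed, one has to know whether the available measurements determine the desired shape [22, 25]. For distances in the plane, Laman's theorem [23] answers this question for generic formations by counting edges. Counting theorems are also known for other planar models, such as point-line frameworks [13]. The survey [7] describes the general theory, and a recent preprint [1] reports a deterministic polynomial-time test for distances in $\mathbb R^3$.

Jing, Zhang, Lee and Wang [16] introduced weak rigidity, in which the measurements are inner products $(p_i-p_j)^T(p_i-p_k)$ indexed by a set of triples. They proved that weak rigidity is a generic property and used it to stabilize formations. They also gave a planar graphical condition, which for generic configurations says that a connected graph always supports a weakly rigid set of triples. Two questions remain. First, which *given* sets of triples determine a generic formation? This is the analogue of Laman's problem, and it arises whenever the designer is not free to choose the triples. Second, does the graphical condition extend to higher dimensions?

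Several special cases of the first question have been studied. If the lengths of both sides of every measured angle are also measured, the problem reduces to distance rigidity of an augmented graph [27]. If all triples have the same apex, it is the completion problem for a low-rank Gram matrix [12, 28]; rectangular completion in rank two is characterized in [4]. For the related model with angles and distances, rank tests are given in [20]. The second question is answered in $\mathbb R^3$, for graphs of minimum degree at least two, by the molecular theorem [11, 19].

All these generic problems are instances of polynomial identity testing, and conditional derandomizations of matrix completion have been sought from this viewpoint [5]. This paper shows that planar weak rigidity is a *complete* instance of symbolic determinant identity testing (SDIT).

The contributions are the following, with the dimension $d$ fixed throughout.

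(i) For $d\ge2$, every integer symbolic matrix can be converted in polynomial time into a set of triples whose generic realizations reproduce its kernel (Theorem 3.4).

(ii) For $d\ge2$, generic weak rigidity of a prescribed set of triples is equivalent to SDIT under polynomial-time many-one reductions (Theorem 3.5). A good characterization would therefore imply circuit lower bounds (Corollary 3.6).

(iii) For $d\ge2$, two unconditional obstructions exclude the usual forms of a Laman-type theorem for prescribed sets (Theorem 3.7).

(iv) For $d\ge5$, deciding generic weak rigidity of a graph is Turing equivalent to deciding generic distance rigidity in $\mathbb R^d$ (Theorem 4.1). The case $d=4$ of the second question is not settled here.

(v) For $d\ge2$, deciding whether the gradient law built from prescribed inner products locally exponentially stabilizes a generic formation is equivalent to SDIT (Theorem 5.1).

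Computing with linkages is an old idea of Kempe. It underlies the universality theorem of [18] and the hardness of non-generic rigidity [2]. Those constructions use special positions, such as parallelograms, which a generic framework does not have. We also use von Staudt's construction of addition from parallel lines, the affine motions of bipartite frameworks [28, 30], and the twist calculus for bodies [29]. The new ingredients are Lemmas 3.2 and 4.3, which produce exact constraints at generic positions.

Section 2 collects preliminaries. Section 3 treats prescribed sets of triples, and Section 4 treats graphs. Section 5 gives the application to formation control, Section 6 contains two examples, and Section 7 concludes.

*Notations:* The agents form a set $\mathcal V$ of size $n\ge d+1$, and a configuration is a vector $p=(p_i)_{i\in\mathcal V}\in\mathbb R^{nd}$. It is generic if its coordinates are algebraically independent over $\mathbb Q$. We write $N(n)=nd-d(d+1)/2$. Congruence includes reflections.

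## 2. Preliminaries

### 2.1. Weak rigidity theory

A *triple* $(i,j,k)$ consists of an apex $i$ and agents $j,k\ne i$, whose order is irrelevant. It measures $(p_i-p_j)^T(p_i-p_k)$. It is *proper* if $j\neq k$, and otherwise it measures a squared distance. A *constraint set* $\mathcal T$ is a set of triples. Its measurements form the map $r_{\mathcal T}$, whose Jacobian $R_{\mathcal T}(p)$ is the weak rigidity matrix.

A configuration $q$ is *equivalent* to $p$ if $r_{\mathcal T}(q)=r_{\mathcal T}(p)$. The pair $(\mathcal T,p)$ is *weakly rigid* if every equivalent $q$ near $p$ is congruent to $p$. It is *globally weakly rigid* if every equivalent $q$ is congruent to $p$.

**Lemma 2.1** ([3], [16, Section 3.5]). *Let $p$ be generic. Then the rank of $R_{\mathcal T}(p)$ equals its maximum $\rho(\mathcal T)$ over all configurations. Near $p$, the configurations equivalent to $p$ form a manifold of dimension $nd-\rho(\mathcal T)$. The pair $(\mathcal T,p)$ is weakly rigid if and only if $\rho(\mathcal T)=N(n)$.*

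We call $\mathcal T$ *generically weakly rigid* if $\rho(\mathcal T)=N(n)$. The function $\rho$ is the rank function of a matroid on all triples, the *weak rigidity matroid*.

### 2.2. Symbolic determinants and definability

A *symbolic matrix* is a matrix
$$A(\xi)=A_0+\xi_1A_1+\dots+\xi_mA_m,$$
where the $A_k$ are integer matrices written in binary and the $\xi_k$ are indeterminates. SDIT, also known as Edmonds' problem [9], asks whether a square symbolic matrix satisfies $\det A\not\equiv0$. It can be solved in randomized polynomial time.

**Lemma 2.2** (Kabanets and Impagliazzo [17]). *If the set of square symbolic matrices with $\det A\equiv0$ belongs to NP, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas over $\mathbb Z$.*

Neither alternative is known to hold.

Counting monadic second-order logic (CMSO) allows quantification over agents, triples, and sets of either, together with counting modulo fixed integers. We use Courcelle's recognizability theorem, regarding triples as hyperedges.

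**Lemma 2.3** ([6]). *Fix a CMSO-definable property and an integer $b$. The constraint sets with $b$ labelled agents fall into finitely many classes, such that two members of one class give the same answer whenever they are glued along the labelled agents to the same constraint set.*

## 3. Weak rigidity with prescribed inner products

Suppose that agents $o$ and $a$ are held fixed. The triple $(o,a,x)$ then says that the displacement of $x$ is orthogonal to $p_a-p_o$. The same direction can be used for any number of agents $x$. Our main task is to impose this direction on the *relative* displacement of two moving agents, without imposing anything else. Arbitrary linear algebra then follows.

In this section $d\ge2$ and $p$ is generic. For another configuration $q$, we write $\delta_x=q_x-p_x$.

### 3.1. Anchors

Take agents $o,a_1,\dots,a_d,b_0,\dots,b_m$, called *anchors*, and put $\nu_a=p_a-p_o$ for each anchor $a$. With $a_{d+1}=a_1$, impose the triples
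$$(o,a_i,a_j)\ \ (i<j),\qquad (a_i,o,a_{i+1}),\qquad (o,a_i,b_k), \tag{3.1}$$
for $1\le i,j\le d$ and $0\le k\le m$. There are exactly $N(d+m+2)$ of them. Call $q$ *pinned* if it agrees with $p$ at every anchor.

**Lemma 3.1.** *If $q$ is equivalent to $p$ for (3.1), then exactly one isometry carries $q$ to a pinned configuration. This isometry depends continuously on $q$.*

*Proof.* The second family measures $\|\nu_{a_i}\|^2-\nu_{a_i}^T\nu_{a_{i+1}}$. The first two families therefore determine the Gram matrix of the basis $\nu_{a_1},\dots,\nu_{a_d}$. Hence a unique isometry matches $o,a_1,\dots,a_d$, and it varies continuously. The third family then determines each $q_{b_k}$. ∎

All other agents are called *mobile*. Each mobile agent $x$ receives the $d-2$ triples $(o,a_i,x)$, $3\le i\le d$. In a pinned configuration they say that $\delta_x$ lies in the plane
$$P=\{\nu_{a_3},\dots,\nu_{a_d}\}^\perp .$$
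For $d=2$ there are no such triples and $P=\mathbb R^2$.

For $a\in\{a_1,a_2,b_0,\dots,b_m\}$, let $\ell_a$ be the restriction of $\delta\mapsto\nu_a^T\delta$ to $P$. Write $\nu_{b_k}=\sum_i\mu_{ki}\nu_{a_i}$. The numbers $\mu_{ki}$ are algebraically independent, because they generate the same field as the coordinates of the $p_{b_k}$ over the coordinates of the other anchors. Use
$$\alpha=\mu_{01}\ell_{a_1},\qquad \beta=\mu_{02}\ell_{a_2}$$
as coordinates on $P$. Then
$$\ell_{b_k}=\frac{\mu_{k1}}{\mu_{01}}\,(\alpha+\theta_k\beta),\qquad \theta_k=\frac{\mu_{k2}\,\mu_{01}}{\mu_{k1}\,\mu_{02}}. \tag{3.2}$$
Thus $\theta_0=1$, and $\theta=(\theta_1,\dots,\theta_m)$ is algebraically independent over $\mathbb Q$.

### 3.2. Coupling two agents along a common direction

Let $x\neq y$ be mobile agents and let $a\in\{a_1,a_2,b_0,\dots,b_m\}$. The *coupling* $C_a(x,y)$ consists of four new mobile agents $z_0,z_1,z_2,z_3$, called helpers, and nine triples:
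$$(o,a,z_j)\ \ (j=0,1,2,3),\qquad (z_1,z_0,z_j)\ \ (j=2,3),\qquad (y,x,z_j)\ \ (j=1,2,3). \tag{3.3}$$
Let $u\in P$ be a unit vector spanning $\ker\ell_a$.

**Lemma 3.2.** *Let the anchors be pinned and let $\delta_x,\delta_y\in P$. The helpers can be displaced within $P$ so as to preserve the measurements (3.3) if and only if*
$$\ell_a(\delta_x)=\ell_a(\delta_y)\qquad\text{and}\qquad u^T(q_x-q_y)\ne0 .$$
*Their positions are then unique and depend continuously on $(q_x,q_y)$.*

*Proof.* Put $e=p_x-p_y$ and $e'=q_x-q_y$. For $j=0,2,3$, put $h_j=p_{z_j}-p_{z_1}$ and $h_j'=q_{z_j}-q_{z_1}$. The plane $P$ and the line $\mathbb Ru$ depend only on the anchors. By genericity, the numbers $u^Te$ and $u^Th_j$ are nonzero, and no nonzero vector of $P$ is orthogonal to both $h_2$ and $h_3$. For $\lambda\ne0$, define the symmetric matrix
$$S_\lambda=I_d+(\lambda-1)uu^T .$$

The first four triples say that every helper is displaced along $u$. In particular $q_{z_1}=p_{z_1}+\tau u$ for some $\tau$, and $h_j'-h_j\in\mathbb Ru$. The next two triples then reduce to
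$$(u^Th_0')(u^Th_j')=(u^Th_0)(u^Th_j),\qquad j=2,3.$$
The right-hand sides are nonzero. These equations therefore hold exactly when, for some $\lambda\ne0$,
$$h_0'=S_\lambda^{-1}h_0,\qquad h_2'=S_\lambda h_2,\qquad h_3'=S_\lambda h_3 .$$
So the helper positions allowed by the first six triples are parametrized by $(\lambda,\tau)$.

Subtract the equation of $(y,x,z_1)$ from those of $(y,x,z_2)$ and $(y,x,z_3)$. The last three triples become
$$e'^T(p_{z_1}+\tau u-q_y)=e^T(p_{z_1}-p_y), \tag{3.4}$$
$$(S_\lambda e'-e)^Th_j=0,\qquad j=2,3. \tag{3.5}$$
The vector $S_\lambda e'-e$ lies in $P$, so (3.5) is equivalent to $S_\lambda e'=e$. Since $u^Te\ne0$, this equation has a solution $\lambda\ne0$ if and only if $e'-e\in\mathbb Ru$ and $u^Te'\ne0$. These are the two stated conditions. The solution is $\lambda=u^Te/u^Te'$. Finally, the coefficient of $\tau$ in (3.4) is $u^Te'\neq0$, so (3.4) determines $\tau$. Both parameters are continuous in $(q_x,q_y)$. ∎

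**Remark 1.** The helpers have two degrees of freedom, a stretch and a translation. The stretch carries the direction of the anchors to the pair $(x,y)$. The translation absorbs the one unwanted equation (3.4). Different couplings share no helpers, so one direction can be imposed independently on any number of pairs.

### 3.3. Universality

Put $\xi_0=1$. An *elementary system* $\Sigma$ is a finite set of equations of the forms
$$s=0,\qquad s''=s+\xi_ks'\quad(0\le k\le m),$$
where $s,s',s''$ are variables, not necessarily distinct. Its constraint set $\mathcal T_\Sigma$ consists of (3.1) and the following parts.

- Each variable $s$ is a mobile agent with the triple $(o,a_2,s)$. Its *value* is $\alpha(\delta_s)$.
- Each equation $s=0$ is the triple $(o,a_1,s)$.
- Each equation $s''=s+\xi_ks'$ has two new mobile agents $g,h$, the triple $(o,a_1,g)$, and the couplings
$$C_{b_0}(g,s'),\qquad C_{a_1}(h,s),\qquad C_{a_2}(h,g),\qquad C_{b_k}(h,s''). \tag{3.6}$$

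**Lemma 3.3.** *Let $\Sigma$ have $K$ variables and $L$ equations. Then $\mathcal T_\Sigma$ has $n\le d+m+2+K+18L$ agents and exactly $N(n)-K+L$ triples, all proper.*

*Let $Z\subseteq\mathbb R^K$ be the solution space of $\Sigma$ at $\xi=\theta$. The values of the variables map the pinned configurations equivalent to $p$ homeomorphically onto an open dense subset of $Z$ containing $0$. In particular,*
$$\rho(\mathcal T_\Sigma)=N(n)-\dim Z,$$
*and $(\mathcal T_\Sigma,p)$ is globally weakly rigid if $Z=\{0\}$.*

*Proof.* An equation of the second form uses $2+16$ agents, which gives the bound on $n$. To count triples, track the quantity $N(n)-|\mathcal T|$. It is zero for the anchors. A mobile agent adds $2$, and a coupling adds $8-9=-1$. Hence a variable adds $1$, an equation $s=0$ adds $-1$, and an equation of the second form adds $4-1-4=-1$.

Now let $q$ be pinned and equivalent to $p$. Write displacements in the coordinates $(\alpha,\beta)$, and denote the value of a variable by its own letter. Then $\delta_s=(s,0)$, and the triple $(o,a_1,s)$ says $s=0$.

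Consider an equation of the second form, and apply Lemma 3.2 and (3.2). The triple $(o,a_1,g)$ and the first coupling in (3.6) give $\delta_g=(0,s')$. The next two couplings give $\delta_h=(s,s')$. The last gives $s+\theta_ks'=s''$. So the values lie in $Z$, and by Lemma 3.2 they determine $q$.

Conversely, a point of $Z$ determines by these formulas the displacements of all agents except the helpers. By Lemma 3.2, it extends to an equivalent configuration exactly when $u^T(q_x-q_y)\neq0$ for every coupling. Each of these finitely many expressions is an affine function on $Z$ that is nonzero at $0$. The admissible points thus form an open dense set $\Omega\ni0$, and the extension is continuous on $\Omega$.

By Lemma 3.1, the set of all configurations equivalent to $p$ is homeomorphic to the product of $\Omega$ and the isometry group of $\mathbb R^d$. It has dimension $\dim Z+d(d+1)/2$, and Lemma 2.1 gives the rank. If $Z=\{0\}$, the only pinned equivalent configuration is $p$. ∎

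For a set $I$ of row indices, let $A_I$ denote the corresponding submatrix of $A$.

**Theorem 3.4.** *Fix $d\ge2$. From a symbolic matrix $A$ with $l$ rows and $c$ columns, one can construct in polynomial time a set $\mathcal T_0$ of $N(n)-c$ proper triples on $n$ agents and further proper triples $\tau_1,\dots,\tau_l$ with the following properties. For $I\subseteq\{1,\dots,l\}$, put $\mathcal T_I=\mathcal T_0\cup\{\tau_i:i\in I\}$.*

*(i) For every generic $p$, the congruence classes of configurations equivalent to $p$ for $\mathcal T_I$ are parametrized by an open dense subset of $\ker A_I(\theta)$, with $0$ corresponding to $p$. Here $\theta$ is the algebraically independent vector (3.2).*

*(ii) $\rho(\mathcal T_I)=|\mathcal T_0|+\operatorname{rank}_{\mathbb Q(\xi)}A_I$.*

*Proof.* Start with input variables $t_1,\dots,t_c$ and a variable $z$ with the equation $z=0$. Given variables $s$ and $s'$, one new variable $w$ and one elementary equation can define any of the following:

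- the sum $s+s'$, by $w=s+s'$;
- the difference $s-s'$, by $s=w+s'$;
- the product $\xi_ks$, by $w=z+\xi_ks$.

Integer multiples are obtained by repeated doubling and addition. With polynomially many such steps, define distinct new variables $y_1,\dots,y_l$ equal to the entries of $A(\xi)t$.

The resulting system $\Sigma_0$ has $K-L=c$, and its solutions are parametrized by $t\in\mathbb R^c$. Let $\mathcal T_0=\mathcal T_{\Sigma_0}$ and $\tau_i=(o,a_1,y_i)$. Then $\mathcal T_I$ is the constraint set of $\Sigma_0$ together with the equations $y_i=0$ for $i\in I$. Its solution space is isomorphic to $\ker A_I(\theta)$. Since $\theta$ is algebraically independent, $A_I(\theta)$ has the same rank as $A_I$ over $\mathbb Q(\xi)$. Both claims follow from Lemmas 3.1 and 3.3. ∎

### 3.4. The complexity of generic weak rigidity

**Theorem 3.5.** *For every fixed $d\ge2$, deciding whether a constraint set is generically weakly rigid in $\mathbb R^d$ is equivalent to SDIT under polynomial-time many-one reductions.*

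*Hardness persists for sets of exactly $N(n)$ proper triples that are promised to be either globally weakly rigid at every generic configuration or weakly rigid at none.*

*Proof.* Let $A$ be square of order $c$. Apply Theorem 3.4 with $I$ the set of all rows. Then $|\mathcal T_I|=N(n)$. If $\det A\not\equiv0$, then $\ker A(\theta)=\{0\}$, so $\mathcal T_I$ is globally weakly rigid at every generic $p$. If $\det A\equiv0$, then $\rho(\mathcal T_I)<N(n)$, so it is weakly rigid at no generic $p$.

Conversely, let $\mathcal T$ have $s$ triples and put $N=N(n)$. If $s<N$, output a zero matrix. Otherwise, regard the coordinates of $p$ as indeterminates, so that $R_{\mathcal T}(p)$ is a symbolic matrix. Form
$$B=\begin{pmatrix}R_{\mathcal T}(p)&X\\ Y&0\end{pmatrix},$$
where $X$ and $Y$ are matrices of new indeterminates, of sizes $s\times(s-N)$ and $(nd-N)\times nd$. The matrix $B$ is square of order $s+nd-N$.

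If $\rho(\mathcal T)<N$, then $\operatorname{rank}B\le\rho(\mathcal T)+(s-N)+(nd-N)$, so $B$ is singular. If some $N\times N$ minor of $R_{\mathcal T}(p)$ is nonzero, specialize $X$ and $Y$ to unit vectors on the rows and columns outside that minor. Then $\det B$ equals the minor up to sign. ∎

**Corollary 3.6.** *Suppose that, for some fixed $d\ge2$, the constraint sets that are not generically weakly rigid in $\mathbb R^d$ have certificates checkable in deterministic polynomial time. Then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas over $\mathbb Z$. In particular, this conclusion follows from any deterministic polynomial-time test.*

*Proof.* Combine Theorem 3.5 and Lemma 2.2. ∎

**Remark 2.** For $2n-3$ distances in the plane, a subgraph with too many edges certifies flexibility. Corollary 3.6 concerns every efficiently checkable analogue of this certificate. It does not say that no polynomial-time test exists, since one exists if $\mathrm P=\mathrm{RP}$. By Theorem 3.5, finding such a test is the same problem as derandomizing SDIT.

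**Remark 3.** The edges used by the triples of $\mathcal T_I$ form a connected graph. For $d=2$ this graph passes the test of [16]. The difficulty lies entirely in which of its inner products are available.

### 3.5. Unconditional obstructions

**Theorem 3.7.** *Fix $d\ge2$.*

*(i) Every matroid representable over $\mathbb Q$ is a minor of the $d$-dimensional weak rigidity matroid on some number of agents.*

*(ii) There are constraint sets $\mathcal L_k$ and $\mathcal M_k$, $k\ge2$, each with $O(\log k)$ agents of which $d+4$ are labelled, such that gluing $\mathcal L_k$ to $\mathcal M_{k'}$ gives a generically weakly rigid set if and only if $k\ne k'$.*

*(iii) Generic weak rigidity of constraint sets in $\mathbb R^d$ is not CMSO-definable.*

*Proof.* (i) Represent the matroid by the rows of an integer matrix $A$. By Theorem 3.4(ii), contracting $\mathcal T_0$ and restricting to $\{\tau_1,\dots,\tau_l\}$ gives this matroid.

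(ii) Take $m=0$. By doubling and addition, there is an elementary system $\Sigma_k$ of size $O(\log k)$, containing variables $s$ and $s'$, whose solution space projects bijectively onto the line $s'=ks$. Label the $d+2$ anchors and the agents $s,s'$. Let $\mathcal L_k=\mathcal T_{\Sigma_k}$. Let $\mathcal M_k$ be a copy of it without the triples that involve only labelled agents.

Gluing $\mathcal L_k$ to $\mathcal M_{k'}$ gives the constraint set of the union of $\Sigma_k$ and $\Sigma_{k'}$, with only $s$ and $s'$ shared. Its solutions correspond to the solutions of $s'=ks=k's$. Now apply Lemma 3.3.

(iii) By (ii), the set $\mathcal M_k$ distinguishes $\mathcal L_k$ from every other $\mathcal L_{k'}$. This is incompatible with Lemma 2.3. ∎

**Remark 4.** The planar distance rigidity matroid is a Dilworth truncation of a union of two graphic matroids [24]. These operations preserve representability over an infinite field of characteristic two. By (i), the planar weak rigidity matroids have the non-Fano matroid as a minor, and that matroid has no such representation [26]. They therefore cannot be built from graphic matroids by these operations.

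Part (ii) gives a similar obstruction to counting. To check a sparsity count across a cut of bounded size, one needs only boundedly many integers from each side, or $O(\log n)$ bits. For planar weak rigidity, $\Omega(n)$ bits can be necessary across a cut of six agents.

## 4. Weak rigidity of graphs in higher dimensions

For a graph $\mathcal G$, let $\mathcal T_{\mathcal G}$ contain every triple $(i,j,k)$ with $j$ and $k$ adjacent to $i$, including those with $j=k$. The graph is *generically weakly rigid* if $\mathcal T_{\mathcal G}$ is.

By the law of cosines, the triples with apex $i$ carry the same information as all distances within the closed neighborhood of $i$. Hence $\mathcal G$ is generically weakly rigid exactly when its square is generically rigid (compare [27]). In dimensions two and three, squares have simple combinatorial tests [11, 16, 19]. From dimension five on, they are no easier than arbitrary graphs.

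**Theorem 4.1.** *For every fixed $d\ge5$, deciding generic weak rigidity of graphs in $\mathbb R^d$ and deciding generic distance rigidity of graphs in $\mathbb R^d$ are equivalent under polynomial-time Turing reductions.*

One reduction is the passage to the square. The rest of this section gives the other. All configurations are generic.

### 4.1. Bodies and joints

Let $W=\mathbb R^{d+1}$, and identify a vertex $x$ with $(p_x,1)\in W$. A set of vertices inside a wedge product stands for its linear span.

A trivial infinitesimal motion $z\mapsto Sz+b$, with $S^T=-S$, corresponds to the skew form $\omega$ on $W$ given by
$$\omega\big((z,1),(z',1)\big)=(Sz+b)^T(z'-z).$$
We call $\omega$ a *twist* and regard it as a functional on $\Lambda^2W$. Every skew form is a twist. The velocity at $x$ is zero exactly when $\omega$ annihilates $x\wedge W$.

We use graphs whose vertices are partitioned into cliques of size at least $d+1$, called *bodies*.

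**Lemma 4.2.** *For such a graph, $\ker R_{\mathcal T_{\mathcal G}}(p)$ is isomorphic to the space of assignments of a twist $\omega_B$ to each body such that $\omega_B-\omega_{B'}$ annihilates $\{x,y\}\wedge W$ for every edge $xy$ with $x\in B$ and $y\in B'$.*

*Proof.* A velocity field lies in the kernel exactly when it is trivial on every closed neighborhood. The closed neighborhood of $x\in B$ contains $B$, and $B$ determines a trivial motion uniquely. So the field is given by one twist $\omega_B$ on the closed neighborhoods of all vertices of $B$. For an edge $xy$ as in the statement, $\omega_B$ and $\omega_{B'}$ must then agree at both $x$ and $y$. Conversely, twists that agree in this way define a field that is trivial on every closed neighborhood. ∎

Enlarging a body does not change this space, so fresh vertices are always available. Let $X\subseteq B\cup B'$ meet both bodies. A *joint on $X$* consists of all edges between $X\cap B$ and $X\cap B'$.

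An assembly of bodies and joints between $B$ and $B'$ *transmits* $U\subseteq\Lambda^2W$ if twists $\omega_B,\omega_{B'}$ extend to its inner bodies exactly when $\omega_B-\omega_{B'}$ annihilates $U$. A joint on $X$ transmits $X\wedge W$. Assemblies transmitting $U$ and $U'$ transmit $U+U'$ when placed in parallel, and $U\cap U'$ when placed in series.

Extending the given vectors to a basis shows that
$$(X\wedge W)\cap(Y\wedge W)=X\wedge Y \tag{4.1}$$
when $X$ and $Y$ are disjoint and $X\cup Y$ is independent. Likewise, for independent $v,y,y'$,
$$(\{v,y\}\wedge W)\cap(\{v,y'\}\wedge W)=v\wedge W+\mathbb R\,y\wedge y'. \tag{4.2}$$

### 4.2. Transmitting a single bar

A joint always shares at least two points, so it cannot act as a pin at one vertex. The following assembly removes the surplus constraints.

Let $w$ be a vertex of a body $B$, and let $C$ be another body. A *strut from $w$ to $C$* has four new bodies $B_1,B_2,D,D'$ and these joints:

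- between $B$ and $B_i$, a joint on $\{w,z_i\}$ with $z_i\in B_i$, for $i=1,2$;
- between $B_i$ and $D$, a joint on $X_i$, where $|X_1|=2$ and $|X_2|=d-2$;
- between $D$ and $D'$, a joint on $\{y,v\}$ with $y\in D$ and $v\in D'$;
- between $D'$ and $C$, a joint on $\{v,y'\}$ with $y'\in C$.

All named vertices other than $w$ are fresh and distinct.

**Lemma 4.3.** *If $d\ge5$, a strut transmits exactly $\mathbb R\,w\wedge v$.*

*Proof.* The set $\{w\}\cup X_1\cup X_2$ is a basis of $W$. By (4.1), the part between $B$ and $D$ transmits
$$U=\{w,z_1\}\wedge X_1+\{w,z_2\}\wedge X_2=w\wedge W+z_1\wedge X_1+z_2\wedge X_2 .$$
By (4.2), the part between $D$ and $C$ transmits $U'=v\wedge W+\mathbb R\,y\wedge y'$.

We claim that the $d+1$ bivectors
$$z_1\wedge x\ \ (x\in X_1),\qquad z_2\wedge x\ \ (x\in X_2),\qquad y\wedge y'$$
are independent modulo $w\wedge W+v\wedge W$. Equivalently, their images in $\Lambda^2\bar W$ are independent, where $\bar W=W/\operatorname{span}\{w,v\}$.

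The set $\{z_2\}\cup X_2$ is a basis of $\bar W$. So the second group is a basis of the kernel of $\Lambda^2\bar W\to\Lambda^2(\bar W/z_2)$. The space $\bar W/z_2$ has dimension $d-2\ge3$, so the two bivectors of the first group remain independent there. After a further quotient by $z_1$ they vanish, while $y\wedge y'$ stays nonzero because the dimension is still at least two. This proves the claim.

It follows that $U\cap U'=(w\wedge W)\cap(v\wedge W)=\mathbb R\,w\wedge v$. ∎

In particular, $d$ struts from $w$ to $C$ in parallel transmit $w\wedge W$. They say exactly that $\omega_B$ and $\omega_C$ give the same velocity at $p_w$.

### 4.3. Proof of Theorem 4.1

Let $\mathcal H$ be a graph with $n_{\mathcal H}$ vertices and $m_{\mathcal H}$ edges. We may assume $n_{\mathcal H}\ge d+1$, since a smaller graph is rigid exactly when it is complete.

Construct $\mathcal G$ as follows. Give each vertex $w$ of $\mathcal H$ a body $B_w$ containing it. For each edge $e=ww'$, take a body $C_e$, with $d$ struts from $w$ and $d$ struts from $w'$.

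A motion of $\mathcal G$ assigns velocities to the vertices of $\mathcal H$. A twist of $C_e$ with given velocities at $p_w$ and $p_{w'}$ exists exactly when these velocities preserve the length of $e$ to first order. Hence the motions of $\mathcal G$ map onto the kernel of the distance rigidity matrix $R(\mathcal H,p)$.

The twists fixing one point form a space of dimension $\binom d2$, and those fixing two points form a space of dimension $\binom{d-1}2$. Let $\kappa$ be the dimension of the inner motions of a strut whose ends are at rest; it depends only on $d$. Then
$$\dim\ker R_{\mathcal T_{\mathcal G}}(p)=\dim\ker R(\mathcal H,p)+n_{\mathcal H}\binom d2+m_{\mathcal H}\left(\binom{d-1}2+2d\kappa\right). \tag{4.3}$$
It remains to compute the left-hand side with an oracle for generic weak rigidity of graphs.

Put $M=\binom{d+1}2$. A *lock* between two bodies is a series of $M-1$ joints, each on $d-1$ fresh vertices, with new bodies between consecutive joints. Each joint allows one line of relative twists, spanned by a generic decomposable skew form.

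Decomposable forms span the $M$-dimensional space of twists. So the $M-1$ lines are independent. Moreover, their sum misses any given nonzero twist defined over the field generated by the coordinates of the vertices not used in the lock. Thus a lock imposes one linear equation on the relative twist of its ends and has no inner motion. Also, $M$ locks in parallel force the two end twists to be equal.

Attach $M$ locks between one fixed body of $\mathcal G$ and each other body of $\mathcal G$. The result is generically weakly rigid. Examine the locks one at a time, and delete a lock whenever the oracle confirms that the graph stays generically weakly rigid.

The surviving locks give a minimal set of linear forms on $\ker R_{\mathcal T_{\mathcal G}}(p)$ whose common kernel is the space of trivial motions. Their number is therefore $\dim\ker R_{\mathcal T_{\mathcal G}}(p)-M$. By (4.3), this determines $\dim\ker R(\mathcal H,p)$, and hence whether $\mathcal H$ is generically rigid. All graphs used have polynomial size. ∎

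**Remark 5.** Both problems in Theorem 4.1 belong to NP, and $\mathrm{NP}\cap\mathrm{coNP}$ is closed under Turing reductions. So for $d\ge5$, a good characterization of weakly rigid graphs exists if and only if one exists for all rigid graphs in $\mathbb R^d$.

## 5. Application to formation control

Consider single-integrator agents with a generic target $p$ and a prescribed constraint set $\mathcal T$. Let $\mathscr E$ be the set of configurations congruent to $p$. The gradient law of [16] is
$$\dot q=-\nabla V(q),\qquad V(q)=\tfrac12\|r_{\mathcal T}(q)-r_{\mathcal T}(p)\|^2 . \tag{5.1}$$
It can be implemented in local coordinate frames when the agents of each triple sense one another.

**Theorem 5.1.** *Fix $d\ge2$ and let $p$ be generic. The following are equivalent:*

*(i) $\mathcal T$ is generically weakly rigid;*

*(ii) $\mathscr E$ is locally exponentially stable under (5.1);*

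*(iii) $\mathscr E$ is locally attractive under some locally Lipschitz feedback that vanishes whenever $r_{\mathcal T}(q)=r_{\mathcal T}(p)$.*

*Consequently, deciding (ii) or (iii) from $\mathcal T$ is polynomial-time equivalent to SDIT.*

*Proof.* The implication from (i) to (ii) is the standard one [16, 22]. The Hessian of $V$ at $p$ is $R_{\mathcal T}(p)^TR_{\mathcal T}(p)$, and under (i) its kernel is the tangent space of $\mathscr E$. So near $\mathscr E$, both $V$ and $\|\nabla V\|^2$ are bounded above and below by positive multiples of $\operatorname{dist}(q,\mathscr E)^2$. The bounds are uniform by invariance under isometries. Hence $\dot V\le-cV$ for some $c>0$, which gives (ii).

Clearly (ii) implies (iii). If (i) fails, then by Lemma 2.1 there are equivalent configurations outside the closed set $\mathscr E$ arbitrarily near $p$. They are equilibria of every feedback in (iii), so (iii) fails. The last claim follows from Theorem 3.5. ∎

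## 6. Two examples

The first example illustrates Lemma 3.2. Let $p_o=(0,0)$ and $p_a=(0,1)$, so that $u=(1,0)$. The integer positions below satisfy the nondegeneracy conditions used in its proof.

| | $y$ | $x$ | $z_0$ | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|---|---|---|
| $p$ | $(1,1)$ | $(3,2)$ | $(4,4)$ | $(2,3)$ | $(3,5)$ | $(5,2)$ |
| $q$ | $(0,4)$ | $(1,5)$ | $(6,4)$ | $(5,3)$ | $(7,5)$ | $(11,2)$ |

In both rows the nine measurements (3.3) are $4,3,5,2;\ 4,5;\ 4,8,9$. The agents $x$ and $y$ have the same vertical displacement and different horizontal displacements. Here $\lambda=2$ and $\tau=3$.

For the second example, apply Theorem 3.4 with $d=2$ to
$$A_\pm=\begin{pmatrix}0&\xi_1&\xi_2\\ \pm\xi_1&0&\xi_3\\ \pm\xi_2&\pm\xi_3&0\end{pmatrix}.$$
Each choice of sign gives $2n-3$ inner products on its $n$ agents. Since $\det A_+=2\xi_1\xi_2\xi_3$, the first set determines every generic formation up to congruence. The second set has a one-parameter flex at every generic formation, in which the three input agents take values proportional to $(\theta_3,-\theta_2,\theta_1)$. This flex exists because a skew-symmetric matrix of odd order is singular.

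## 7. Conclusion

For prescribed sets of inner products, generic weak rigidity is equivalent to symbolic determinant identity testing in every fixed dimension $d\ge2$. The reason is a coupling with four helper agents, which imposes a reusable direction on the relative displacement of two agents at generic positions. When all inner products of a graph are available, weak rigidity in each fixed dimension $d\ge5$ is as hard as distance rigidity.

Two questions are left open: 1) whether weakly rigid graphs in $\mathbb R^4$ have a good characterization, and 2) whether prescribed planar sets become tractable when each agent belongs to a bounded number of triples. The anchors used here belong to unboundedly many.
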